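# A Short Proof of the Latest-Item Guarantee for Online Collaborative Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that learns from user feedback must spend part of its display on untested items. Banerjee, Sanghavi and Shakkottai showed that, when users and items arrive over time on an access graph, it is enough to give each item one chance, at the first visit that can see it. We give a short, self-contained proof of their guarantee, with the same constants and for arbitrary arrival rates. Two uses of the exchangeability of uniform spacings replace their inductive analysis of runs in a random permutation. The original bound grows without limit in the number of recommendations, so it needs a cap. We prove it with the cap $1/4$, and continue it by a bound that tends to $1/2$, the best possible limit for this algorithm.

## 1. Introduction

A news feed receives far more content than any reader can view, and it learns the worth of an item only by showing it. Each slot can therefore test a new item or repeat a known good one. An *access graph*, which records who follows which source, limits both choices.

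Banerjee, Sanghavi and Shakkottai [BSS] modelled this trade-off with arbitrary item values. Their main result, Theorem 3 of [BSS], concerns Poisson arrivals over an infinite horizon. It states that Uniform Latest-Item Exploration (ULExp), with $r$ slots per visit, has competitive ratio

$$
\gamma^{\mathrm{ULExp}}(G,r)\ \ge\ \frac{r}{4(5Z+2)},\tag{1}
$$

where $Z$ is the largest inverse-degree load of a user.

The difficulty is one of selection. A typical item competes for exploration with $O(Z)$ others, but the guarantee concerns a visitor's *best* items. The values can make these the oldest items, the newest, or those of an unusually busy class. We show that one elementary symmetry handles all such choices.

### 1.1 Summary of Our Contributions

1. *A short proof.* We show directly that a best item competes with at most $5Z$ others on average (Lemma 3). This takes one integral and the exchangeability of spacings. It needs no induction and no result of [BSS].
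2. *All values of $r$.* A competitive ratio is at most $1$, so (1) cannot hold for every $r$. We prove (1) whenever its right side is at most $1/4$, which is the cap in Theorem 1 of [BSS]. Beyond that point our bound increases from $1/4$ to $1/2$ (Theorem 1).
3. *A converse.* No guarantee above $1/2$ is possible for ULExp (Theorem 2).

## 2. The Infinite-Horizon Setting

### 2.1 System Model

The model and the algorithm are those of [BSS].

**Access Graph:** $G$ is a finite bipartite graph between users and item-classes, and $\mathcal N(\cdot)$ denotes neighborhoods. Classes with no neighbor are ignored.

**User/Item Dynamics:** The system starts empty at time $0$. User $u$ visits at rate $\lambda_u>0$ and class $c$ produces items at rate $\lambda_c>0$, according to independent Poisson processes. An item is *live* for time $\tau$ after its arrival. It is *available* to $u$ if it is live and its class lies in $\mathcal N(u)$. Put

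$$
\Lambda=\sum_u\lambda_u,\qquad \Lambda_c=\sum_{u\in\mathcal N(c)}\lambda_u,\qquad Z=\max_u\sum_{c\in\mathcal N(u)}\frac{\lambda_c}{\Lambda_c}.
$$

With unit rates, $Z$ is the parameter $Z_{\max}(G)$ of [BSS].

**Reward Function:** The $k$th item of class $c$ has *label* $(c,k)$ and value $V_c(k)>0$. The values are arbitrary but fixed in advance. The algorithm learns a value when it first shows the item.

**Objective:** At the $s$th visit, the algorithm shows at most $r$ available items, of total value $R(s)$. The *top items* are the $r$ most valuable available items, or all available items if there are fewer. Ties are broken by a fixed order on labels. Their total value is $R^*(s)$. The competitive ratio is

$$
\gamma(G,r)=\inf_V\ \inf_{s\ge1}\ \mathbb E\left[\frac{R(s)}{R^*(s)}\right].
$$

The expectation is over the arrivals and the algorithm. The ratio is read as $1$ when no item is available.

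### 2.2 Uniform Latest-Item Exploration

A *$c$-visit* is a visit by a user in $\mathcal N(c)$. The *first neighbor* $S_1(i)$ of an item $i$ of class $c$ is the first $c$-visit after its arrival. The *latest-item set* $L(s)$ consists of the items $i$ that are live at visit $s$ and have $S_1(i)=s$. These sets depend only on the arrivals.

**Algorithm (ULExp).** At each visit $s$:

1. Draw a fresh $B\sim\mathrm{Binomial}(r,1/2)$.
2. *Explore:* show a uniformly random subset of $L(s)$ of size $\min\{B,|L(s)|\}$.
3. *Exploit:* show the $r-B$ most valuable available items explored at earlier visits, or all of them if there are fewer.

**Theorem 1.** *Let $m=5Z+2$. For every graph, all rates, every lifetime and every $r\ge1$,*

$$
\gamma^{\mathrm{ULExp}}(G,r)\ \ge\
\begin{cases}
\dfrac{r}{4m}, & r\le m,\\[2ex]
\dfrac12-\dfrac{m}{4r}, & r\ge m.
\end{cases}
$$

*In particular, $\gamma^{\mathrm{ULExp}}(G,r)\ge\min\left\{\dfrac{r}{4(5Z+2)},\dfrac14\right\}$.*

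**Remarks:**

- The bound holds at every visit, including the first. No stationarity is assumed.
- The cap is missing from (1) because [BSS] takes the probability of exploring a member of $L$ to be $\mathbb E[B/|L|]$. It is in fact $\mathbb E[\min\{1,B/|L|\}]$.

*Proof Outline:* Draw one top item with probability proportional to its value. The expected reward ratio is at least half the probability that this item is explored. By convexity, it suffices to bound the mean number of other items in its latest-item set. Those from classes the visitor does not follow contribute $2Z$. From the classes she follows, items that expire before her visit contribute $Z$ and the rest contribute $2Z$. The full proof is in Sections 6.1 and 6.2.

## 3. Converse Results

**Theorem 2.** *Let $G$ be a single edge, with any rates. For every $r$ and every $\varepsilon>0$, there is a lifetime $\tau$ for which $\gamma^{\mathrm{ULExp}}(G,r)\le\frac12+\varepsilon$.*

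The proof is in Appendix A. Thus the uncapped inequality (1) holds for $r\le m$ and has counterexamples for every $r>2m$. For $m<r\le2m$ we do not decide the uncapped inequality. In that range Theorem 1 gives at least three quarters of its right side.

## 4. Discussion and Extensions

### 4.1 More General Reward Models

The proof conditions on the visiting user. It therefore applies unchanged to user-dependent values, provided that the algorithm can rank the explored items for each user.

### 4.2 The Finite-Population Setting

This subsection is not needed for Theorem 1. In the other model of [BSS], the items are fixed and each user visits once, in uniformly random order. Item $i$ has degree $d_i$ and weight $1/d_i$, and $Z$ is the largest total weight of a user's neighborhood.

In the algorithm IDExp, each user takes her items in decreasing order of weight and puts each into the currently lightest of $r$ parts. She chooses $B\sim\mathrm{Binomial}(r,1/2)$ parts uniformly. From each chosen nonempty part she explores one item, drawn proportionally to weight. Exploitation is as above. Section 6.3 derives Theorem 2 of [BSS], exactly as stated there, in a few lines.

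**Theorem 3.** $\gamma^{\mathrm{IDExp}}(G,r)\ge\min\left\{\dfrac{r}{8eZ},\dfrac1{2e}\right\}$.

## 5. Related Work

**The Original Proof:** The only earlier proof of (1) that we know is in [BSS]. Our numbering and comments refer to the arXiv version, which we have not compared with the journal text. We keep its overall plan: reduce to top items, condition on arrival counts, treat expired items separately, and apply Jensen's inequality.

The central estimate is different. In [BSS], one takes a random ordering of $n$ red and $b$ blue balls and bounds the mean length of the run containing the $j$th red ball by $2+4n/(b+1)$. This requires an exact computation for $b=1$, a quadratic recursion and an induction. An inverse Poisson moment then handles the top item's own class, and the other classes are treated by analogy.

Here the single line (4) replaces the run lemma. Applied on the unit interval to the function $(1-h)^b$, it even gives the better bound $1+2n/(b+1)$. The same symmetry handles the other classes, through (3). The proof also accounts for two dependencies that the original calculation passes over: the top item's class depends on the arrival counts, and the visits preceding the $s$th are fixed in number.

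**Probabilistic Tools:** The facts we use about Poisson processes and spacings are classical [K, P]. The binomial identity in Lemma 2 is the one behind Stein's method for that distribution [E]. The load bound in Section 6.3 is the usual greedy scheduling argument [G].

**Latent-Type Models:** Other analyses of online collaborative filtering, such as [BCS, BK], assume that users or items fall into hidden types. They address a different model.

## 6. Proofs of Competitive-Ratio Guarantees

We use two standard facts.

**(F1)** Given the numbers of points of a homogeneous Poisson process in disjoint intervals, the points are independent and uniform in their intervals. Given that its $s$th point is at $t$, the earlier points are distributed as $s-1$ independent uniform points of $(0,t)$. In a superposition of independent such processes, the sources of the points are i.i.d., with probabilities proportional to the rates, and are independent of the times [K].

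**(F2)** The $n+1$ pieces into which $n$ independent uniform points cut an interval have exchangeable lengths [P].

Fix a visit $s$, and write $R=R(s)$ and $R^*=R^*(s)$. Let $A$ be the event $R^*>0$. On $A$, use an independent random number $\xi$ to draw a *target* $I$ from the top items, with probability proportional to value.

### 6.1 Preliminary Lemmas

**Lemma 1.** $\ \mathbb E[R/R^*;A]\ge\frac12\,\mathbb P[A,\ I\text{ is explored at or before visit }s]$.

*Proof.* Let $X$ be the total value of the top items explored before visit $s$, and $Y$ that of the top items first explored during it. In a set of at most $r$ items, the best $r-B$ carry at least the fraction $(r-B)/r$ of the value. Hence $R\ge Y+X(r-B)/r$. Since $B$ is independent of $(X,R^*)$, we get $\mathbb E[R/R^*;A]\ge\frac12\mathbb E[(X+Y)/R^*;A]$. The last expectation is the stated probability. ∎

Define $\phi(z)=1-z/(2r)$ for $0\le z\le r$, and $\phi(z)=r/(2z)$ for $z\ge r$. The two pieces have the same value and slope at $r$, so $\phi$ is convex and decreasing.

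**Lemma 2.** *Each member of a latest-item set of size $\ell$ is explored with probability $\mathbb E[\min\{B,\ell\}]/\ell\ge\phi(\ell+1)$.*

*Proof.* For $\ell\ge r$ the probability is $r/(2\ell)\ge\phi(\ell+1)$. For $\ell<r$ it is $1-\mathbb E[(\ell-B)^+]/\ell$. Write $r=B+(r-B)$ and use $(r-k)\binom rk=(k+1)\binom r{k+1}$ to get

$$
r\,\mathbb E[(\ell-B)^+]=\mathbb E\big[B(\ell-B)^++B(\ell+1-B)^+\big]=\mathbb E\big[B(2\ell+1-2B)^+\big]\le\frac{\ell(\ell+1)}2 .
$$

The last step holds because two integers with sum $2\ell+1$ have product at most $\ell(\ell+1)$. ∎

### 6.2 Performance Analysis: Infinite-Horizon Setting

Call the members of $L(S_1(I))$ other than $I$ its *rivals*. Let $K$ be their number, with $K=0$ outside $A$.

**Lemma 3.** $\ \mathbb E[K]\le5Z$.

*Proof.* Let visit $s$ be made by user $u$ at time $t$. The items live at $t$ are those that arrived in the window $W=((t-\tau)^+,t)$, whose length we call $w$. Call the classes in $\mathcal N(u)$ *local*.

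Let $\mathcal F$ be generated by $t,u,\xi$ and, for each local class $c$, its number of arrivals before $W$ and its number $n_c$ of arrivals in $W$. These counts give the labels of all available items, so $\mathcal F$ determines $A$ and the label of $I$. By (F1), given $\mathcal F$, the visit stream and the streams of the individual classes are mutually independent, and:

- the $s-1$ earlier visits have independent uniform times in $(0,t)$ and i.i.d. users;
- a local class $c$ has $n_c$ independent uniform arrivals in $W$;
- a non-local class $c$ is still Poisson of rate $\lambda_c$.

**Gaps between visits.** In this step, condition on $\mathcal F$ and on all item arrival times. Put $\theta=\Lambda t/s$. A given subinterval of $(0,t)$ of length $h$ contains no $c$-visit with probability

$$
q_c(h)=\Big(1-\frac{\Lambda_ch}{\Lambda t}\Big)^{s-1},\qquad\text{and}\qquad\int_0^tq_c(h)\,dh\le\frac{\theta}{\Lambda_c}.\tag{2}
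$$

So the stretch of $(0,t)$ free of $c$-visits, on a given side of a given point, has mean length at most $\theta/\Lambda_c$.

On $A$, let $I$ have class $a$ and arrival time $x$. Let $y$ be the time of $S_1(I)$. Then $y\le t$, because visit $s$ is an $a$-visit. For each class $c$, let $J_c$ be the interval that ends at $y$ and begins at the last $c$-visit strictly before $y$, or at $0$ if there is none. Every rival of class $c$ arrives in $J_c$. We claim that

$$
\mathbb E\big[\,|J_c|\ \big|\ \mathcal F,\text{ item times}\big]\le\frac{2\theta}{\Lambda_c}.\tag{3}
$$

By (2), the part of $J_c$ before $x$ has mean length at most $\theta/\Lambda_c$. For the part after $x$, cut $(x,t)$ at all $a$-visits and $c$-visits. There is no $a$-visit in $(x,y)$, so this part is exactly the piece ending at $y$.

Given the number of cuts, the index of that piece is determined by the sequence of users at the cuts, which is independent of their positions. By (F2), its length has the same law as that of the first piece. The first piece starts at $x$ and contains no $c$-visit, so its mean length is at most $\theta/\Lambda_c$. This proves (3).

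**Counting rivals.** There are three kinds.

*(i) Non-local rivals.* These exist only if $y<t$. Given that $y<t$, the user at time $y$ is $v\in\mathcal N(a)$ with probability $\lambda_v/\Lambda_a$, whatever the item times, the time $y$ and the earlier visits. Also, given $\mathcal F$, the stream of a non-local class $c$ is independent of $J_c$. By (3), the mean number of these rivals given $\mathcal F$ is at most

$$
\sum_{v\in\mathcal N(a)}\frac{\lambda_v}{\Lambda_a}\sum_{c\in\mathcal N(v)}\lambda_c\,\frac{2\theta}{\Lambda_c}\le2\theta Z .
$$

*(ii) Local rivals that arrived before $W$.* Such an item, of class $c$, sees no $c$-visit between its arrival and the start of $W$. This condition does not involve $I$, so we count all local items that satisfy it, conditioning only on $(t,u)$. By (2), their mean number is at most $\sum_{c\in\mathcal N(u)}\lambda_c\theta/\Lambda_c\le\theta Z$.

*(iii) Local rivals that arrived in $W$.* We show that, given $\mathcal F$, each local class $c$ contributes at most $(n_c/w)(2\theta/\Lambda_c)$ on average. For $c\ne a$ this follows from (3), because its $n_c$ uniform arrivals are independent of $J_c$.

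For $c=a$, let $x_1<\dots<x_{n_a}$ be the arrival times measured from the start of $W$. The target is the $j$th of these, where $j$ is determined by $\mathcal F$. The $i$th is a rival only if no $a$-visit separates it from the $j$th. The distance $|x_{j\pm k}-x_j|$ is a sum of $k$ spacings, so by (F2) it has the law of $x_k$. With expectations taken given $\mathcal F$, the contribution is therefore at most

$$
\sum_{i\ne j}\mathbb E\,q_a(|x_i-x_j|)\ \le\ 2\sum_{k=1}^{n_a}\mathbb E\,q_a(x_k)\ =\ \frac{2n_a}{w}\int_0^wq_a(h)\,dh\ \le\ \frac{n_a}{w}\cdot\frac{2\theta}{\Lambda_a}.\tag{4}
$$

The sum of these bounds over all local classes does not involve $I$. Since $\mathbb E[n_c\mid t,u]=\lambda_cw$, its mean given $(t,u)$ is at most $2\theta Z$.

Adding the three kinds gives $\mathbb E[K\mid t,u]\le5\theta Z$. Finally $\mathbb E[t]=s/\Lambda$, so $\mathbb E[\theta]=1$. ∎

*Proof of Theorem 1.* On $A$, the target's first neighbor comes no later than visit $s$. The target is then live, and belongs to a latest-item set of size $K+1$. The algorithm's coins are independent of the arrivals and of $\xi$. Lemmas 1 and 2 therefore give $\mathbb E[R/R^*;A]\ge\frac12\mathbb E[\phi(K+2);A]$. Outside $A$ the ratio is $1\ge\frac12\phi(K+2)$. By Jensen's inequality and Lemma 3,

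$$
\mathbb E[R/R^*]\ \ge\ \tfrac12\,\mathbb E[\phi(K+2)]\ \ge\ \tfrac12\,\phi(5Z+2).
$$

This is the stated bound. ∎

### 6.3 Performance Analysis: Finite-Population Setting

*Proof of Theorem 3.* Lemma 1 holds for a fixed user $u$, with the same proof. Put $\alpha=\min\{1,r/(4Z)\}$. It suffices to show that each item $i\in\mathcal N(u)$ is explored by the end of $u$'s visit with probability at least $\alpha/e$.

A part with at least two items has weight at most $2Z/r$. Indeed, it weighed at most $Z/r$ before its last item was added, and that item is no heavier than its first. Each part is chosen with probability $1/2$. Writing $d=d_i$, each neighbor of $i$ therefore draws it, independently, with probability at least $\min\{1/2,\alpha/d\}$.

For $d=1$ this is at least $\alpha/e$. For $d\ge2$ it equals $\alpha/d$. The arrival rank of $u$ among the neighbors of $i$ is uniform on $\{1,\dots,d\}$, so the required probability is at least

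$$
\frac1d\sum_{k=1}^d\big(1-e^{-\alpha k/d}\big)\ \ge\ \int_0^1(1-e^{-\alpha z})\,dz\ \ge\ \alpha\int_0^1(1-e^{-z})\,dz=\frac\alpha e .
$$

The first inequality uses monotonicity and the second uses concavity. ∎

## Appendix A. Converse Results

*Proof of Theorem 2.* Give the $k$th item the value $\beta^k$, where $0<\beta<1$, and fix an integer $M\ge r$. Let $H$ be the event that at least $M$ items arrive before visit $s-1$ and that no item expires by visit $s$.

On $H$, the optimum at visit $s$ is at least $r\beta^r$. Each exploited item is worth at most $1$, and each item of $L(s)$ is worth at most $\beta^M$. The ratio never exceeds $1$, so

$$
\mathbb E[R(s)/R^*(s)]\le\beta^{-r}\big(\tfrac12+\beta^M\big)+1-\mathbb P[H].
$$

Choose $\beta$ close to $1$, and then $M$, $s$ and $\tau$ large, in that order. The right side is then at most $\frac12+\varepsilon$. ∎
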